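\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Price of Lipschitz Stability in Gaussian Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much accuracy a denoiser must give up in order to be $L$-Lipschitz. Convex penalties give $1$-Lipschitz denoisers, and weakly convex penalties give larger constants. Both restrictions are common in learned reconstruction methods, but their statistical cost has been known only for special signal classes. The difficulty is that the general constructions of optimal estimators come with no dimension-free control of the Lipschitz constant. We use an optimal transport map whose Jacobian is bounded by a maximum principle.

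We make four contributions: 1. For every signal set and every prior, we bound the best $L$-Lipschitz risk from both sides by unrestricted risks at noise levels up to $L/(L-1)$ times the actual one. 2. Over all star-shaped sets in all dimensions, the largest ratio of the $L$-Lipschitz minimax risk to the minimax risk lies between $2L^2\ln\frac{L}{L-1}-2L$ and $2L\ln\frac{L}{L-1}-1$. These bounds differ by less than $1/L$. The price is thus $1+\Theta(1/L)$ for large $L$, and $2\ln(1/\epsilon)+O(1)$ for $L=1+\epsilon$ with small $\epsilon$. At $L=1$ it is of the order of the dimension. 3. The upper bounds are attained by penalized least squares with a strongly convex objective. 4. Every nonexpansive denoiser, whether or not it is a gradient, is matched at every signal within a factor four by one convex penalty.
\end{abstract}

\section{Introduction}

Denoisers are basic components of methods in imaging, high dimensional statistics and machine learning. Since the plug-and-play method of Venkatakrishnan et al.\ (2013), they have been used inside iterative reconstruction algorithms, and this has made their stability important. Ryu et al.\ (2019) prove convergence of such algorithms under Lipschitz conditions. Pesquet et al.\ (2021) train networks to be firmly nonexpansive. A Lipschitz bound also limits the effect of any perturbation of the input, including an adversarial one.

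Experiments indicate that stability costs accuracy. Hurault et al.\ (2022) avoid nonexpansiveness for this reason. Goujon et al.\ (2024) improve on learned convex penalties by using weakly convex ones that keep the whole objective convex. The same device underlies the firm thresholding of Gao and Bruce (1997), and the penalties of Zhang (2010) and Selesnick (2017). Two questions follow. How much risk can a Lipschitz constant $L$ force, if the denoiser is otherwise unrestricted? And can a stable denoiser be much better than all those that come from a penalty?

The answers that we know are for special models. Donoho et al.\ (1990) show that linear shrinkage is within a factor $1.25$ of minimax on orthosymmetric, quadratically convex sets. Donoho et al.\ (2013) compare soft, firm and minimax thresholding for sparse signals. Celentano and Montanari (2022) and Tan et al.\ (2026) find asymptotic gaps between convex penalties and Bayes methods in random design regression. Traonmilin et al.\ (2024) and Metya et al.\ (2026) look for the best penalty within the convex class.

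For general signal sets, the literature gives either stability or optimality. Least squares on a convex set is $1$-Lipschitz, but Chatterjee (2014) shows that it can miss the minimax risk by a power of the dimension; see also Prasadan and Neykov (2024). Neykov (2022) attains the minimax rate on every bounded convex set, and Prasadan and Neykov (2025) treat bounded star-shaped regression classes. These two estimators select points from packings, so they are discontinuous. Posterior means are smooth, but their Jacobian is the posterior covariance, which can be arbitrarily large even for a two-point prior.

In this paper, we answer both questions for general signal sets. The cost of stability is governed by how hard the problem is at larger noise levels, and the Lipschitz constant decides which levels matter. On any star-shaped set, in any dimension, there is a $2$-Lipschitz estimator within a factor $1.78$ of the exact minimax risk, and a $10$-Lipschitz one within a factor $1.11$. These factors cannot be lowered below $1.54$ and $1.07$. As far as we know, no dimension-free bound of this type was available for any finite $L$.

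Our estimator is built from one step of the scheme of Jordan et al.\ (1998). Its Jacobian is bounded by the maximum principle of Caffarelli (2000), which Lee (2018) used for this scheme to obtain a Harnack inequality. The new step is a choice of step size for which Stein's (1981) risk formula is bounded by the objective that the scheme minimizes. Garc\'ia Trillos and Sen (2024) also denoise by optimal transport, with the signal law as the target. We transport to a noisier law and extrapolate backwards, which resembles the simulation-extrapolation idea of Cook and Stefanski (1994).

Section 2 defines the estimator classes, and Section 3 describes the construction. Section 4 states the assumptions. Sections 5--7 contain the three theorems, and Section 8 applies them to regression. All proofs are in the Appendix.

\section{Stable Estimators and Weakly Convex Penalties}

We observe $Y=\theta+uG$, where $\theta\in\R^p$, $G\sim N(0,I_p)$, and $u>0$ is the noise level. Throughout, $\|\cdot\|$ is the Euclidean norm. The risk of a measurable map $\eta:\R^p\to\R^p$ is
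\[
R(\eta,\theta,u):=E\|\eta(\theta+uG)-\theta\|^2 .
\]

\begin{definition}
(Unrestricted and stable risks). For a nonempty set $K\subseteq\R^p$ and $L\ge1$, let
\[
r_K(u):=\inf_{\eta}\sup_{\theta\in K}R(\eta,\theta,u),\qquad
r_K^L:=\inf_{\eta\ L\text{-Lipschitz}}\ \sup_{\theta\in K}R(\eta,\theta,1).
\]
For a prior $\mu$, define $r_\mu(u)$ and $r_\mu^L$ in the same way, with the supremum replaced by the integral against $\mu$. Estimators need not take values in $K$.
\end{definition}

\begin{definition}
(Proximal estimators). $\cP_L$ is the class of $L$-Lipschitz maps $\eta=\nabla\varphi$, where $\varphi:\R^p\to\R$ is convex and differentiable.
\end{definition}

Every member of $\cP_L$ is a penalized least squares estimator; see Moreau (1965) and Gribonval and Nikolova (2020). Indeed, the conjugate $\varphi^*$ is $1/L$-strongly convex, and with $f:=\varphi^*-\|\cdot\|^2/2$ we have
\begin{equation}\label{prox}
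\eta(y)=\argmin_{b\in\R^p}\left[\tfrac12\|y-b\|^2+f(b)\right].
\end{equation}
The penalty may take the value $+\infty$, and $f+(1-1/L)\|\cdot\|^2/2$ is convex. So the objective in (\ref{prox}) is strongly convex for every $L$, and the penalty itself is convex when $L=1$.

Two quantities appear in all our bounds:
\[
u_L:=\frac{L}{L-1},\qquad w_L(u):=\frac{2L-(L-1)u}{u^3},
\]
with $u_1:=\infty$. The weight $w_L$ is positive for $1\le u<u_L$.

\section{Transport Estimator}

Fix a prior and $L>1$. Let $q$ be the density of $Y$ at noise level one, let $h$ denote differential entropy, and let $W_2$ be the quadratic Wasserstein distance. Define
\begin{equation}\label{jko}
\nu:=\argmin_{\nu'}\left[\frac{W_2^2(q,\nu')}{2\kappa}-h(\nu')\right],\qquad \kappa:=u_L(u_L-1).
\end{equation}
If $T$ is the optimal transport map from $q$ to $\nu$, our estimator is
\begin{equation}\label{est}
\eta(y):=y-\frac{T(y)-y}{u_L-1}.
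\end{equation}

When the prior is a point mass at $\theta$, this choice of $\kappa$ gives $T(y)=\theta+u_L(y-\theta)$, so $\eta\equiv\theta$. In general $T$ plays the role of raising the noise level from one to $u_L$, and (\ref{est}) extrapolates that movement back to noise level zero. Since $T$ is monotone, the Jacobian of $\eta$ is at most $LI_p$. We will show that $T$ expands distances by at most $u_L$, which makes this Jacobian positive semidefinite.

In the Appendix we solve (\ref{jko}) on a large torus, to avoid conditions at infinity. A separation argument then removes the prior.

\section{Assumptions}

\begin{assumption}\label{as1}
The noise is Gaussian with known level. The level at which stable estimators are evaluated is normalized to one.
\end{assumption}

\begin{assumption}\label{as2}
$K$ has more than one point and is star-shaped: there is $\theta_0\in K$ with $\theta_0+t(\theta-\theta_0)\in K$ for all $\theta\in K$ and $t\in[0,1]$.
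\end{assumption}

The normalization in Assumption \ref{as1} loses nothing, since the rescaling $y\mapsto u\eta(y/u)$ preserves Lipschitz constants and $\cP_L$. Assumption \ref{as2} is used only in Theorem \ref{thm2} and Corollary \ref{cor1}. It covers convex sets, $l_q$ balls with $q<1$, and cones. Cones include unions of subspaces and matrices or tensors of bounded rank. We do not require $K$ to be bounded or closed.

\section{Risk Bound}

Our first result converts in both directions between one stable estimator and a family of unrestricted estimators at larger noise levels.

\begin{theorem}\label{thm1}
Let Assumption \ref{as1} hold, and let $L\ge1$.

(i). Let $\hat\theta_u$, $1\le u<u_L$, be any estimators that are jointly measurable in $u$ and the data. There is one $\eta\in\cP_L$ such that, for every $\theta\in\R^p$,
\[
R(\eta,\theta,1)\le\int_1^{u_L}w_L(u)\,R(\hat\theta_u,\theta,u)\,du .
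\]

(ii). Conversely, let $\eta$ be $L$-Lipschitz and $1\le u<u_L$. There is an estimator $\hat\theta_u$ such that, for every $\theta\in\R^p$,
\[
\frac{[L-(L-1)u]^2}{u^2}\,R(\hat\theta_u,\theta,u)\le R(\eta,\theta,1).
\]

(iii). For every nonempty $K\subseteq\R^p$,
\begin{equation}\label{sand}
\sup_{1\le u<u_L}\frac{[L-(L-1)u]^2}{u^2}\,r_K(u)\ \le\ r_K^L\ \le\ \int_1^{u_L}w_L(u)\,r_K(u)\,du .
\end{equation}
The upper bound is met by a member of $\cP_L$. The same statements hold with any prior $\mu$ in place of $K$.
\end{theorem}

Remarks. 1. Nothing is assumed about the continuity of $\hat\theta_u$. These estimators can be exhaustive searches, or the denoisers of a diffusion model. The bound in (i) has no additive term and no dependence on the dimension.

2. Both sides of (\ref{sand}) depend on the normalized risk $r_K(u)/u^2$. The left side is a weighted maximum over noise levels, and the right side is a weighted integral against $du/u$. So a set that is easy at the actual noise level can still be hard for stable estimators, if it becomes hard at a moderately larger level.

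3. For a prior with finite second moment, the identity of Guo et al.\ (2005) turns the upper bound into
\[
r_\mu^L\le 2L\,[\,I(\theta;\theta+G)-I(\theta;\theta+u_LG)\,],
\]
where $I$ is mutual information. Stability costs at most a multiple of the information lost by raising the noise level to $u_L$.

\section{Price of Stability}

We now compare stable and unrestricted estimators at the same noise level. Define
\[
P_p(L):=\sup\left\{\frac{r_K^L}{r_K(1)}:\ K\subseteq\R^p\text{ satisfies Assumption \ref{as2}}\right\},\qquad P(L):=\sup_{p\ge1}P_p(L).
\]

\begin{theorem}\label{thm2}
Let Assumption \ref{as1} hold.

(i). For every $L>1$,
\[
2L^2\ln\frac{L}{L-1}-2L\ \le\ P(L)\ \le\ 2L\ln\frac{L}{L-1}-1 .
\]
For each $K$ satisfying Assumption \ref{as2}, the upper bound is met by a member of $\cP_L$.

(ii). There are universal constants $c,C>0$ such that, for all $p\ge1$ and $L\ge1$,
\[
c\min\{p,\,1+\ln u_L\}\le P_p(L)\le C\min\{p,\,1+\ln u_L\}.
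\]
\end{theorem}

Remarks. 1. The two bounds in (i) equal
\[
1+\sum_{j\ge1}\frac{2}{(j+2)L^j}\qquad\text{and}\qquad 1+\sum_{j\ge1}\frac{2}{(j+1)L^j}.
\]
Their difference is below $1/L$. Some values, rounded outwards, are
\begin{center}
\begin{tabular}{c|cccc}
$L$ & 1.01 & 1.1 & 2 & 10\\ \hline
Lower bound & 7.39 & 3.60 & 1.54 & 1.07\\
Upper bound & 8.33 & 4.28 & 1.78 & 1.11
\end{tabular}
\end{center}

2. For small $\delta$, a Lipschitz constant of order $1/\delta$ is sufficient to come within $1+\delta$ of the minimax risk on every star-shaped set. That order is also necessary. At the other end, $P(1+\epsilon)=2\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$, with an exact leading constant.

3. Part (ii) separates convex from weakly convex penalties. On some sets every convex penalty, and every nonexpansive network, loses a factor of order $p$. If the penalty is allowed negative curvature of size $1/p$, the loss is $O(\ln p)$ on every star-shaped set.

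\section{Stable Estimators That Are Not Gradients}

Many practical denoisers have asymmetric Jacobians, as Reehorst and Schniter (2019) point out, and so they are not of the form (\ref{prox}). The next result limits what this extra freedom can achieve.

\begin{theorem}\label{thm3}
Let Assumption \ref{as1} hold and let $\epsilon\ge0$. For every $(1+\epsilon)$-Lipschitz estimator $\eta_0$ there is $\eta\in\cP_{1+2\epsilon}$ such that
\[
R(\eta,\theta,1)\le4R(\eta_0,\theta,1)\qquad\text{for every }\theta\in\R^p .
\]
\end{theorem}

Remarks. 1. With $\epsilon=0$, each nonexpansive denoiser is matched within a factor four, at all signals at once, by one convex penalty. This includes the resolvents of monotone operators learned by Pesquet et al.\ (2021).

2. Theorem \ref{thm3} does not follow by combining parts (i) and (ii) of Theorem \ref{thm1}. That route loses a factor of order $\ln(1/\epsilon)$ for small $\epsilon$, and gives nothing at $\epsilon=0$. The proof uses the first-order condition of (\ref{jko}) instead.

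\section{Example: Regression with an Arbitrary Design}

Let $y=\theta+G\in\R^n$, and let $X$ be any fixed design matrix with $n$ rows. Let $\mathcal B$ be a star-shaped parameter set such that $X\mathcal B$ has more than one point. It can describe sparsity, overlapping groups, low rank, or several of these together. Write $\rho^2:=r_{X\mathcal B}(1)$ for the minimax prediction risk, without division by $n$.

\begin{corollary}\label{cor1}
There is a penalty $f$ such that the objective in
\[
\hat\beta(y)\in\argmin_\beta\left[\tfrac12\|y-X\beta\|^2+f(X\beta)\right]
\]
is convex, and the following hold.

(i). If $\theta=X\beta_0$ with $\beta_0\in\mathcal B$, then $E\|X\hat\beta(y)-X\beta_0\|^2\le1.78\,\rho^2$.

(ii). For every $\theta\in\R^n$ and $t>0$, with probability at least $1-e^{-t}$, simultaneously for all $a\in\R^n$,
\[
\|X\hat\beta(y+a)-\theta\|\le\inf_{\beta\in\mathcal B}\|X\beta-\theta\|+1.34\,\rho+2\sqrt{2t}+2\|a\| .
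\]
\end{corollary}

Remark. No eigenvalue or compatibility condition is placed on $X$. The perturbation $a$ may depend on the noise. The penalty depends only on $X\mathcal B$, so the same estimator serves for all confidence levels, perturbation sizes and amounts of misspecification.

\section{Conclusion}

We have determined the worst-case price of Lipschitz stability on star-shaped sets to within an additive $1/L$, and its dependence on the dimension up to constants. Strongly convex programs attain the upper bounds. Our results concern statistical limits: they give no efficient way to evaluate the penalties. The exact value of $P(L)$ inside the interval of Theorem \ref{thm2}, and the corresponding question for other noise distributions, remain open.

\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}

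Part A constructs the transport estimator and proves Theorems \ref{thm1} and \ref{thm3}. Part B constructs the hard signal sets and proves Theorem \ref{thm2} and Corollary \ref{cor1}.

\subsection*{Part A: Transport Estimator Proofs}

Fix a finitely supported prior $\mu$, a number $L>1$ and a period $\ell>0$. Write $\sigma:=u_L$, so that
\begin{equation}\label{const}
L=\frac{\sigma}{\sigma-1},\qquad L-1=\frac1{\sigma-1},\qquad \kappa=\sigma(\sigma-1).
\end{equation}
We identify functions on the torus $\mathbb T:=\R^p/(\ell\mathbb Z)^p$ with periodic functions on $\R^p$. Let $d$ be the torus distance. In this part, $W_2$ and $h(\nu)=-\int\nu\ln\nu$ are taken on $\mathbb T$.

Let $\theta\sim\mu$ be independent of $G$. Put $Y_u:=\theta+uG$ and $Y:=Y_1$. The density $q_u$ of $Y_u$ modulo $\ell$ is smooth and positive. Write $q:=q_1=e^{-V}$. The function $q(y)e^{\|y\|^2/2}$ is a convergent sum of exponentials of affine functions, so it is log-convex. Hence
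\begin{equation}\label{semi}
\nabla^2V\preceq I_p .
\end{equation}

We use two published results. The first is Stein's identity: for every Lipschitz map $S:\R^p\to\R^p$, with Jacobian $DS$,
\begin{equation}\label{stein}
E\langle G,S(Y_u)\rangle=u\,E\tr DS(Y_u).
\end{equation}
The second is the periodic form of the theorems of Brenier and Caffarelli, due to Cordero-Erausquin (1999). Let two densities on $\mathbb T$ be positive and of class $C^{k,\alpha}$, with $k\ge0$ and $0<\alpha<1$. The optimal map between them is unique. It lifts to a diffeomorphism $T=\nabla\psi$ of $\R^p$, where $\psi$ is convex, $T(y)-y$ is periodic, and $\|T(y)-y\|=d(y,T(y))$. Both $\psi$ and $\psi^*$ are of class $C^{k+2,\alpha'}$ for some $\alpha'>0$.

The first lemma collects the properties of (\ref{jko}). Parts (i) and (ii) are standard, and part (iii) follows the method of Caffarelli (2000) and Lee (2018). We prove them because the exact constant is needed.

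\begin{lemma}\label{la1}
Problem (\ref{jko}) on $\mathbb T$ has a smooth positive minimizer $\nu=e^{-U}$. Let $T=\nabla\psi$ be the optimal map from $q$ to $\nu$, and let $H:=\nabla^2\psi$. Then $T$ is smooth, and at every $y$:

(i). $\kappa\nabla U(T(y))=T(y)-y$.

(ii). $\ln\det H(y)=U(T(y))-V(y)$.

(iii). $0\prec H(y)\preceq\sigma I_p$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la1}}.

Step 1. For a continuous function $g$ on $\mathbb T$, define $g^c(y):=\min_z[d(y,z)^2/2-g(z)]$. For every density $\nu'$, the definition of $g^c$ and the Gibbs inequality give
\begin{equation}\label{dual}
\tfrac12W_2^2(q,\nu')-\kappa h(\nu')\ \ge\ \int g^cq+\int g\nu'-\kappa h(\nu')\ \ge\ \int g^cq-\kappa\ln\int e^{-g/\kappa}.
\end{equation}
The last expression is unchanged when a constant is added to $g$. It does not decrease when $g$ is replaced by $g^{cc}$, because $g^{cc}\ge g$ and $g^{ccc}=g^c$. The functions $g^{cc}$ share a Lipschitz constant. By the Arzel\`a--Ascoli theorem, the last expression therefore has a Lipschitz maximizer $g$. Let $\nu$ be the density proportional to $e^{-g/\kappa}$.

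At each point where $g^c$ is differentiable, hence almost everywhere, the minimum defining $g^c(y)$ is attained at the single point $T(y)=y-\nabla g^c(y)$. Perturb $g$ to $g+s\xi$, with $\xi$ continuous, and differentiate at $s=0$. Dominated convergence gives
\[
-\int(\xi\circ T)\,q+\int\xi\,\nu=0 .
\]
So $T$ pushes $q$ to $\nu$. Both inequalities in (\ref{dual}) are then equalities at $\nu'=\nu$. Thus $\nu$ solves (\ref{jko}) and $T$ is optimal.

Step 2. The density $\nu$ is positive and Lipschitz, so the regularity theorem applies. The point $T(y)$ minimizes $z\mapsto\|z-y\|^2/2-g(z)$. Therefore $\nabla g(z)=z-\nabla\psi^*(z)$ almost everywhere. It follows that $g$, and with it $\nu$, is as regular as $\psi^*$. Repeated use of the regularity theorem makes $\nu$ and $\psi$ smooth. Since $U-g/\kappa$ is constant, we have (i). Part (ii) is the change of variables formula $q=(\nu\circ T)\det H$. Together with convexity of $\psi$, it shows that $H\succ0$.

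Step 3. Since $H$ is periodic, $\psi_{ee}(y)=e'H(y)e$ attains a maximum $\lambda$ over points $y$ and unit vectors $e$. At a maximizing pair,
\[
He=\lambda e,\qquad \nabla\psi_{ee}=0,\qquad \nabla^2\psi_{ee}\preceq0 .
\]
Differentiate (ii) twice in the direction $e$:
\[
\tr(H^{-1}\nabla^2\psi_{ee})-\tr\big[(H^{-1}\partial_eH)^2\big]
=e'H\,\nabla^2U(T)\,He+\langle\nabla U(T),\nabla\psi_{ee}\rangle-V_{ee}.
\]
The second trace is the squared Frobenius norm of $H^{-1/2}(\partial_eH)H^{-1/2}$. So the left side is at most zero at the maximizing pair. Differentiating (i) gives $\nabla^2U(T)=(I_p-H^{-1})/\kappa$. With (\ref{semi}) we obtain
\[
\lambda(\lambda-1)\le\kappa=\sigma(\sigma-1).
\]
Hence $\lambda\le\sigma$. {\bf Q.E.D.}

\medskip
Define the residual map and the estimator by
\[
N(y):=\frac{T(y)-y}{\sigma-1},\qquad \eta_\ell(y):=y-N(y).
\]
The map $\eta_\ell$ is a gradient, with Jacobian $(\sigma I_p-H)/(\sigma-1)$. By Lemma \ref{la1}(iii), this matrix lies between $0$ and $LI_p$. So $\eta_\ell\in\cP_L$. Its error is $\eta_\ell(Y)-\theta=G-N(Y)$.

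\begin{lemma}\label{la2}
\[
\limsup_{\ell\to\infty}E\|\eta_\ell(Y)-\theta\|^2\le\int_1^{\sigma}w_L(u)\,r_\mu(u)\,du .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la2}}.

Step 1. We bound the risk by the objective in (\ref{jko}). By (\ref{stein}) and (\ref{const}),
\begin{align*}
E\|G-N(Y)\|^2&=E\|N(Y)\|^2-2E\tr DN(Y)+p\\
&=\frac{W_2^2(q,\nu)}{(\sigma-1)^2}-p+2L\,E\tr\big(I_p-H(Y)/\sigma\big).
\end{align*}
For a positive definite matrix $A$ we have $\tr(I_p-A)\le-\ln\det A$. Lemma \ref{la1}(ii) gives $E\ln\det H(Y)=h(\nu)-h(q)$. Also $(\sigma-1)^{-2}=L/\kappa$. Therefore
\[
E\|G-N(Y)\|^2\le2L\left[\frac{W_2^2(q,\nu)}{2\kappa}-h(\nu)\right]+2L\,[h(q)+p\ln\sigma]-p .
\]
The first bracket is minimized by $\nu$, so we may replace $\nu$ by $q_\sigma$:
\begin{equation}\label{comp}
E\|G-N(Y)\|^2\le\frac{W_2^2(q_1,q_\sigma)}{(\sigma-1)^2}-p+2L\,[\,p\ln\sigma+h(q_1)-h(q_\sigma)\,].
\end{equation}

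Step 2. We evaluate the right side along the heat flow. Put $v_u:=-u\nabla\ln q_u$. Applying (\ref{stein}) to smooth periodic fields and integrating by parts shows that $v_u(Y_u)$ is the conditional expectation of $G$ given $Y_u$ modulo $\ell$. Define
\[
b_\ell(u):=E\|G-v_u(Y_u)\|^2=p-E\|v_u(Y_u)\|^2\in[0,p].
\]
We have $\partial_uq_u=u\Delta q_u=-\mathrm{div}(q_uv_u)$. Integration by parts gives $\frac{d}{du}h(q_u)=[p-b_\ell(u)]/u$, and so
\begin{equation}\label{ent}
p\ln\sigma+h(q_1)-h(q_\sigma)=\int_1^\sigma\frac{b_\ell(u)}{u}\,du .
\end{equation}
The same equation shows that the flow of the smooth field $v_u$ carries $q_1$ to $q_u$. Using this flow as a coupling, the Cauchy--Schwarz inequality gives
\begin{equation}\label{was}
W_2^2(q_1,q_\sigma)\le(\sigma-1)\int_1^\sigma[p-b_\ell(u)]\,du .
\end{equation}
Insert (\ref{ent}) and (\ref{was}) in (\ref{comp}). The terms in $p$ cancel, which leaves
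\begin{equation}\label{per}
E\|G-N(Y)\|^2\le\int_1^\sigma\left[\frac{2L}{u}-(L-1)\right]b_\ell(u)\,du=\int_1^\sigma w_L(u)\,u^2b_\ell(u)\,du .
\end{equation}

Step 3. We let the period grow. Fix $u$, and put $s(y):=(y-E[\theta\mid Y_u=y])/u$. Then $E\|G-s(Y_u)\|^2=r_\mu(u)/u^2$, and $\|s(y)\|\le C_\mu(1+\|y\|)$.

Let $s_\ell$ be the periodic function that agrees with $s$ on $[-\ell/2,\ell/2)^p$. It obeys the same growth bound and converges pointwise to $s$. Conditional expectation is the best predictor, so
\[
b_\ell(u)\le E\|G-s_\ell(Y_u)\|^2\to r_\mu(u)/u^2 .
\]
Since $b_\ell\le p$, the reverse Fatou lemma in (\ref{per}) completes the proof. {\bf Q.E.D.}

\medskip
The next lemma compares $\eta_\ell$ with other stable estimators. These are also written in terms of their residual maps.

\begin{lemma}\label{la3}
Let $S:\R^p\to\R^p$ be periodic and Lipschitz. Suppose that, for almost every $y$ and all unit vectors $e$, we have $e'DS(y)e\ge-(L-1)/2$. Then
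\[
E\|G-N(Y)\|^2\le4E\|G-S(Y)\|^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la3}}. Put $Z:=T(Y)$, which has density $e^{-U}$ modulo $\ell$. Lemma \ref{la1}(i) gives $N(Y)=\sigma\nabla U(Z)$. Let $F$ be any periodic Lipschitz field. Integration by parts on $\mathbb T$, applied to $F\circ T^{-1}$, gives
\begin{equation}\label{foc}
E\langle N(Y),F(Y)\rangle=\sigma E\tr\big[H(Y)^{-1}DF(Y)\big].
\end{equation}
Define $A:=\sigma H(Y)^{-1}-I_p$ and $Q:=E\tr A$. By Lemma \ref{la1}(iii), $A$ is positive semidefinite. Taking $F=N$ in (\ref{foc}),
\[
E\|N(Y)\|^2=\frac{\sigma p-(Q+p)}{\sigma-1}=p-(L-1)Q .
\]
Taking $F=S$ and subtracting (\ref{stein}),
\[
E\langle N(Y)-G,S(Y)\rangle=E\tr[A\,DS(Y)]\ge-(L-1)Q/2 .
\]
These two displays imply
\[
E\|N(Y)-S(Y)\|^2-E\|G-S(Y)\|^2=E\|N(Y)\|^2-p-2E\langle N(Y)-G,S(Y)\rangle\le0 .
\]
The triangle inequality in mean square gives the result. {\bf Q.E.D.}

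\medskip
The last lemma of this part is the usual minimax argument. It turns bounds for all priors into one bound at all signals.

\begin{lemma}\label{la4}
Let $L\ge1$ and $B:\R^p\to[0,\infty]$. Suppose that, for every finitely supported prior $\mu$ on $\{B<\infty\}$ and every $\delta\in(0,1)$, there is $\eta\in\cP_{L+\delta}$ with
\[
\int R(\eta,\theta,1)\,d\mu\le\int B\,d\mu+\delta .
\]
Then some $\eta\in\cP_L$ satisfies $R(\eta,\theta,1)\le B(\theta)$ for all $\theta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la4}}. Use the topology of locally uniform convergence. Each class $\cP_{L'}$ is closed and convex. The map $\eta\mapsto R(\eta,\theta,1)$ is convex, and it is lower semicontinuous by Fatou's lemma.

If $\eta\in\cP_{L+1}$ and $R(\eta,\theta,1)\le c$, then $\|\eta(\theta)-\theta\|\le\sqrt c+(L+1)\sqrt p$. By the Arzel\`a--Ascoli theorem, the set of such $\eta$ is compact. Letting $\delta\to0$ along a convergent subsequence, the hypothesis also holds with $\delta=0$.

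Let $F$ be a finite subset of $\{B<\infty\}$. Consider the vectors in $\R^F$ that dominate $(R(\eta,\theta,1))_{\theta\in F}$ for some $\eta\in\cP_L$. They form a nonempty closed convex set, which is preserved when coordinates are increased. If $(B(\theta))_{\theta\in F}$ were outside this set, a strictly separating functional would have nonnegative coefficients. After normalization it would be a prior that violates the hypothesis with $\delta=0$.

So the compact sets $\{\eta\in\cP_L:R(\eta,\theta,1)\le B(\theta)\}$, for $B(\theta)<\infty$, have the finite intersection property. Their intersection is nonempty. {\bf Q.E.D.}

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}}.

(i). Let $B(\theta)$ be the claimed bound. For every finitely supported prior we have $r_\mu(u)\le\int R(\hat\theta_u,\theta,u)\,d\mu$. If $L>1$, Lemma \ref{la2} therefore verifies the hypothesis of Lemma \ref{la4}. If $L=1$, apply Lemma \ref{la2} with $L'$ slightly above one, and use $w_{L'}\le L'w_1$. Since $\int B\,d\mu<\infty$, this again verifies the hypothesis.

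(ii). Given an observation $z$, consider the equation
\[
y=\frac zu+\Big(1-\frac1u\Big)\eta(y).
\]
The right side is a contraction in $y$, because $L(1-1/u)<1$. So there is a unique solution $y(z)$, and it is continuous in $z$. Set $\hat\theta_u(z):=\eta(y(z))$. At $z=\theta+uG$ we have
\[
y(z)-(\theta+G)=\Big(1-\frac1u\Big)\big(\hat\theta_u(z)-\theta\big).
\]
The Lipschitz property gives
\[
\|\hat\theta_u(z)-\theta\|\le\|\eta(\theta+G)-\theta\|+L\Big(1-\frac1u\Big)\|\hat\theta_u(z)-\theta\| .
\]
Since $1-L(1-1/u)=[L-(L-1)u]/u$, rearranging, squaring and taking expectations proves (ii).

(iii). The lower bounds follow from (ii). For a prior, the upper bound is (i) with $\hat\theta_u$ the posterior mean. For a set, let $B$ equal the right side of (\ref{sand}) on $K$, and $+\infty$ elsewhere. The integral is well defined, since $r_K$ is nondecreasing. Every prior on $K$ has $r_\mu(u)\le r_K(u)$, so the proof of (i) applies to this $B$. {\bf Q.E.D.}

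\medskip
\noindent{\bf Proof of Theorem \ref{thm3}}. Put $S_0(y):=y-\eta_0(y)$. Then $e'DS_0e\ge-\epsilon$ almost everywhere for unit $e$, and $\|S_0(y)\|\le C_0(1+\|y\|)$ for some $C_0>0$. We make $S_0$ periodic by a slow cutoff.

Fix a finitely supported prior and $\delta,a>0$. Let $\chi(y)$ be the number
\[
1-\frac{\delta}{C_0}\ln\frac{1+\|y\|}{1+a}
\]
clipped to $[0,1]$. The function $\chi$ is Lipschitz, has compact support, and equals one for $\|y\|\le a$. Also $\|\nabla\chi\|\,\|S_0\|\le\delta$ almost everywhere.

Choose $\ell$ so that the support of $\chi$ lies inside $(-\ell/2,\ell/2)^p$, and let $S$ be the periodic extension of $\chi S_0$. The product rule gives $e'DSe\ge-(\epsilon+\delta)$. By Lemma \ref{la3} with $L=1+2(\epsilon+\delta)$, some member of $\cP_L$ has Bayes risk at most $4E\|G-S(Y)\|^2$.

We have $\|S(y)\|\le C_0(1+\|y\|)$ everywhere, and $S=S_0$ for $\|y\|\le a$. As $a\to\infty$, dominated convergence gives
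\[
E\|G-S(Y)\|^2\to E\|G-S_0(Y)\|^2=\int R(\eta_0,\theta,1)\,d\mu .
\]
Since $\delta$ is arbitrary, Lemma \ref{la4} applies with constant $1+2\epsilon$ and $B=4R(\eta_0,\cdot,1)$. {\bf Q.E.D.}

\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\subsection*{Part B: Price of Stability Proofs}

The hard sets are products of blocks with different amplitudes. An unrestricted estimator pays essentially only for the blocks that the noise hides. A stable estimator also pays for blocks that would be hidden at larger noise levels. The first lemma makes such a product star-shaped.

\begin{lemma}\label{lb1}
Let $K_0=K_1\times\cdots\times K_m\subset\R^p$ be a product of finite sets, and let $\mu_j$ be a prior on $K_j$. Suppose that $r_{K_0}(u)\le Mu^2$ for all $u\ge1$. Then there is $K\subset\R^{p+1}$ satisfying Assumption \ref{as2} such that
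\[
r_K(1)\le M+2,\qquad r_K^L\ge\sum_{j=1}^mr_{\mu_j}^L .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lb1}}. For a large integer $A$, define $K:=\{t(A,\theta):t\in[0,1],\ \theta\in K_0\}$.

Part 1. Put on $K$ the product of the point mass at $A$ and the priors $\mu_j$. Let $\eta$ be $L$-Lipschitz. Average block $j$ of $\eta$ over the observations outside that block. The result is an $L$-Lipschitz function of block $j$ alone. By independence and Jensen's inequality, the averaging does not increase the Bayes risk in that block. Summing over $j$ gives the second claim.

Part 2. Let $\rho:=\max_{\theta\in K_0}\|\theta\|$. For $0<s\le1$, we have $r_{sK_0}(1)=s^2r_{K_0}(1/s)\le M$. For each $s\in\{0,1/A,\dots,1\}$, choose an estimator with maximal risk at most $M+1/2$ on $sK_0$. By projection, we may take its values in the ball of radius $\rho$.

Estimate the first coordinate by its observation $Y_0=tA+G_0$, at risk one. Let $s$ be the grid point nearest to $Y_0/A$, and apply the corresponding estimator to the other coordinates. Then $|s-t|\le(|G_0|+1)/A$, and $s$ is independent of those coordinates.

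The total variation distance between $N(t\theta,I_p)$ and $N(s\theta,I_p)$ is at most $\rho|s-t|$. The loss is at most $4\rho^2$, and changing its target from $s\theta$ to $t\theta$ changes it by at most $4\rho^2|s-t|$. So the total risk is at most
\[
M+\tfrac32+4\rho^2(1+\rho)E|s-t| .
\]
This is at most $M+2$ for large $A$. {\bf Q.E.D.}

\medskip
Our blocks are the single-spike models familiar from Donoho et al.\ (1992). For an integer $n\ge2$, put $\lambda:=\sqrt{2\ln n}$. Let $\mu_a$ be the uniform prior on $K(a):=\{a\lambda e_1,\dots,a\lambda e_n\}\subset\R^n$.

\begin{lemma}\label{lb2}
Fix $a\ge1$ and $0<b<1$. As $n\to\infty$:

(i). $\sup_{0<u\le ab}r_{K(a)}(u)=o(\lambda^2)$.

(ii). $r_{\mu_a}^L\ge\lambda^2\,[bL-(L-1)a]_+^2-o(\lambda^2)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lb2}}.

(i). Place the spike at the largest observed coordinate. For $u\le ab$, the error probability is at most $P(\lambda/b+G_1\le\max_{j\ge2}G_j)$, which tends to zero. The loss is at most $2a^2\lambda^2$.

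(ii). Set $u=a/b$. If $u\ge u_L$ the claim is trivial, so suppose $u<u_L$. Let $i$ be the random position of the spike, and let $\pi$ be the vector of its posterior probabilities. Then
\[
r_{\mu_a}(u)=a^2\lambda^2\big(1-E\|\pi\|^2\big),\qquad E\|\pi\|^2=E\pi_i .
\]
The probability $\pi_j$ is an increasing function of $Y_j$, up to a common normalizing factor. Hence $\pi_i\le1/\#\{j:Y_j\ge Y_i\}$.

Fix $b<b'<1$. With probability tending to one, $Y_i/u=b\lambda+G_i\le b'\lambda$. The number of $j\ne i$ with $G_j\ge b'\lambda$ is binomial with mean $n^{1-b'^2+o(1)}$, so it tends to infinity in probability. Thus $E\pi_i\to0$ and $r_{\mu_a}(u)=a^2\lambda^2(1-o(1))$. Now use the lower bound of Theorem \ref{thm1}(iii) at this $u$. {\bf Q.E.D.}

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}.

Step 1. We prove the upper bounds. Translate $K$ so that $\theta_0=0$. For $u\ge1$ we have $K/u\subseteq K$, and so
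\[
r_K(u)=u^2r_{K/u}(1)\le u^2r_K(1).
\]
By Theorem \ref{thm1}(iii), some member of $\cP_L$ has maximal risk at most
\[
r_K(1)\int_1^{u_L}u^2w_L(u)\,du=(2L\ln u_L-1)\,r_K(1).
\]
This is the upper bound in (i). The factor is at most $1+2\ln u_L$, because $(L-1)\ln u_L\le1$.

Next let $\rho:=\sup_{\theta\in K}\|\theta\|$. The identity and the zero map give $r_K^L\le\min\{p,\rho^2\}$. The set $K$ contains two points at distance $\min\{1,\rho\}/2$. The two-point testing bound then gives $r_K(1)\ge c\min\{1,\rho^2\}$. Hence $P_p(L)\le Cp$, which completes the upper bound in (ii).

Step 2. We prove the lower bound in (i). Fix an integer $k\ge2$ and $0<b<1$. Put $a_j:=(1-1/k)^{-j/2}$, and let $J$ be the last index with $a_J\le u_L$. Let $K_0$ be the product of $k$ copies of $K(1)$ and one copy of $K(a_j)$ for each $j=1,\dots,J$. Since $a_j^2=k(a_j^2-a_{j-1}^2)$,
\begin{equation}\label{tel}
k+\sum_{j=1}^ia_j^2=ka_i^2,\qquad 0\le i\le J.
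\end{equation}

At a noise level $u\ge1$, estimate the blocks with amplitude parameter below $u/b$ by zero. By (\ref{tel}), they contribute at most $k\lambda^2u^2/b^2$. By Lemma \ref{lb2}(i), the other blocks contribute $o(\lambda^2)$, uniformly in $u$. So Lemma \ref{lb1} applies with $M=k\lambda^2/b^2+o(\lambda^2)$. Use Lemma \ref{lb2}(ii) and let $n\to\infty$ to get
\[
P(L)\ge b^2\left\{[bL-(L-1)]_+^2+\frac1k\sum_{j=1}^J[bL-(L-1)a_j]_+^2\right\}.
\]
Let $b\to1$ and then $k\to\infty$. The points $\ln a_j$ have spacing $(1+o(1))/(2k)$, so the sum is a Riemann sum. We conclude that
\[
P(L)\ge1+2\int_1^{u_L}[L-(L-1)a]^2\,\frac{da}{a}=2L^2\ln u_L-2L .
\]

Step 3. We prove the lower bound in (ii). Put $J:=\min\{p-1,\lfloor\log_2u_L\rfloor\}$. Since $P_p(L)\ge1$, it is enough to show that $P_p(L)\ge cJ$ when $J\ge1$. Take
\[
K_0:=\prod_{j=0}^{J-1}\{-2^j,2^j\}\times\{0\}^{p-1-J},
\]
with uniform priors on the factors. Estimating each sign by the observed sign gives
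\[
r_{K_0}(u)\le\sum_{j\ge0}4^{j+1}\exp\Big(-\frac{4^j}{2u^2}\Big)\le Cu^2 .
\]

Let $c_0>0$ be the Bayes risk of a uniform sign at noise level one. At noise level $u=2^j\le u_L/2$, factor $j$ has Bayes risk $c_0u^2$, and $L-(L-1)u\ge1/2$. By Theorem \ref{thm1}(iii), its $L$-Lipschitz Bayes risk is at least $c_0/4$. Lemma \ref{lb1} now gives $P_p(L)\ge c_0J/[4(C+2)]$. {\bf Q.E.D.}

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}}. Let $\Pi$ be the orthogonal projection on the range of $X$. By sufficiency, the minimax risk of $X\mathcal B$ inside this range is also $\rho^2$. Apply Theorem \ref{thm2}(i) in the range with $L=2$. This gives an estimator $\eta_0$ and, by (\ref{prox}), a penalty $f$ with $X\hat\beta(y)=\eta(y):=\eta_0(\Pi y)$. Since $4\ln2-1<1.78$, part (i) follows.

As a map on $\R^n$, $\eta$ belongs to $\cP_2$. Its Jacobian is symmetric with eigenvalues in $[0,2]$, so $y\mapsto y-\eta(y)$ is $1$-Lipschitz. For every $\theta'\in X\mathcal B$ it follows that
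\[
\|\eta(\theta+G)-\theta\|\le\|\eta(\theta'+G)-\theta'\|+\|\theta-\theta'\| .
\]
Hence $E\|\eta(\theta+G)-\theta\|\le1.34\rho+\inf_{\theta'\in X\mathcal B}\|\theta-\theta'\|$. The variable $\|\eta(\theta+G)-\theta\|$ is a $2$-Lipschitz function of $G$. By Gaussian concentration, it exceeds its mean by more than $2\sqrt{2t}$ with probability at most $e^{-t}$. Finally, $\|\eta(y+a)-\eta(y)\|\le2\|a\|$ for all $a$. {\bf Q.E.D.}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Caffarelli, L. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics, 214, 547-563.

Celentano, M., Montanari, A. 2022. Fundamental barriers to high-dimensional regression with convex penalties. Annals of Statistics, 50, 170-196.

Chatterjee, S. 2014. A new perspective on least squares under convex constraint. Annals of Statistics, 42, 2340-2381.

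Cook, J., Stefanski, L. 1994. Simulation-extrapolation estimation in parametric measurement error models. Journal of the American Statistical Association, 89, 1314-1328.

Cordero-Erausquin, D. 1999. Sur le transport de mesures p\'eriodiques. Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I, 329, 199-202.

Donoho, D., Johnstone, I., Hoch, J., Stern, A. 1992. Maximum entropy and the nearly black object. Journal of the Royal Statistical Society Series B, 54, 41-81.

Donoho, D., Johnstone, I., Montanari, A. 2013. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Transactions on Information Theory, 59, 3396-3433.

Donoho, D., Liu, R., MacGibbon, B. 1990. Minimax risk over hyperrectangles, and implications. Annals of Statistics, 18, 1416-1437.

Gao, H.-Y., Bruce, A. 1997. WaveShrink with firm shrinkage. Statistica Sinica, 7, 855-874.

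Garc\'ia Trillos, N., Sen, B. 2024. A new perspective on denoising based on optimal transport. Information and Inference, 13.

Goujon, A., Neumayer, S., Unser, M. 2024. Learning weakly convex regularizers for convergent image-reconstruction algorithms. SIAM Journal on Imaging Sciences, 17, 91-115.

Gribonval, R., Nikolova, M. 2020. A characterization of proximity operators. Journal of Mathematical Imaging and Vision, 62, 773-789.

Guo, D., Shamai, S., Verd\'u, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 51, 1261-1282.

Hurault, S., Leclaire, A., Papadakis, N. 2022. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. International Conference on Machine Learning.

Jordan, R., Kinderlehrer, D., Otto, F. 1998. The variational formulation of the Fokker-Planck equation. SIAM Journal on Mathematical Analysis, 29, 1-17.

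Lee, P.W.Y. 2018. A Harnack inequality for the Jordan-Kinderlehrer-Otto scheme. Journal of Evolution Equations, 18, 143-152.

Metya, N., Leong, O., Soh, Y.S. 2026. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142.

Moreau, J.-J. 1965. Proximit\'e et dualit\'e dans un espace hilbertien. Bulletin de la Soci\'et\'e Math\'ematique de France, 93, 273-299.

Neykov, M. 2022. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Pesquet, J.-C., Repetti, A., Terris, M., Wiaux, Y. 2021. Learning maximally monotone operators for image recovery. SIAM Journal on Imaging Sciences, 14, 1206-1237.

Prasadan, A., Neykov, M. 2024. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Prasadan, A., Neykov, M. 2025. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. Electronic Journal of Statistics, 19.

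Reehorst, E., Schniter, P. 2019. Regularization by denoising: Clarifications and new interpretations. IEEE Transactions on Computational Imaging, 5, 52-67.

Ryu, E., Liu, J., Wang, S., Chen, X., Wang, Z., Yin, W. 2019. Plug-and-play methods provably converge with properly trained denoisers. International Conference on Machine Learning.

Selesnick, I. 2017. Sparse regularization via convex analysis. IEEE Transactions on Signal Processing, 65, 4481-4494.

Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. Annals of Statistics, 9, 1135-1151.

Tan, B., Yang, A., Rush, C. 2026. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Traonmilin, Y., Gribonval, R., Vaiter, S. 2024. A theory of optimal convex regularization for low-dimensional recovery. Information and Inference, 13, iaae013.

Venkatakrishnan, S., Bouman, C., Wohlberg, B. 2013. Plug-and-play priors for model based reconstruction. IEEE Global Conference on Signal and Information Processing, 945-948.

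Zhang, C.-H. 2010. Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 38, 894-942.
\par}

\end{document}
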